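# Hits, flops and long waves: a speed limit for steady progress in diffusion consumer theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mercure's diffusion consumer theory, buyers weight the logit attractiveness of each product by its market share. We ask whether a perfectly steady supply of better products then yields steady progress. We use the multinomial form of the model with equal product lifetimes. Products are launched continuously, the newest one receives a fraction $\varepsilon$ of purchases, and its utility rises by $\gamma$ logit units per lifetime. There is always exactly one steady state. As $\varepsilon\to0$, a sharp threshold appears at $\gamma_c=\pi^4/(2\log^3(1/\varepsilon))$. If $\gamma$ is below $\gamma_c$ by a fixed factor, every market converges to the steady state. If it is above by a fixed factor, only a meagre set of initial markets does. For fixed $\gamma$, a fixed initial market and small $\varepsilon$, narrow bands of hits alternate forever with long runs of flops. For all parameters, no trajectory gives the representative consumer a lower long-run average utility than the steady state.

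## 1. Introduction

Technical progress reaches consumers in bursts. A few generations of a product dominate its history, and many improvements between them leave no trace in sales. Models of such waves usually contain an ingredient that supplies the unevenness. Silverberg and Lehnert (1993), working in the evolutionary tradition of Iwai (1984), obtained long waves numerically by feeding randomly timed innovations into a replicator model. In Shleifer (1986), inventions arrive steadily, but firms synchronise their implementation through expectations. Vintage capital models produce echoes of past investment (Boucekkine et al., 1997), and Roman and Bertolotti (2026) couple diffusion to supply and investment. Fashion cycles have been derived from the presence of nonconformists (Matsuyama, 1992; Baumann, 2019).

The theory of Mercure (2016) needs none of these ingredients. Its consumers learn of products from current users and choose among them by a logit rule. Entrepreneurs add better products at very small shares, and the paper illustrates the outcome with five successive generations. For a fixed list of products, closely related models are known to converge (Maldonado et al., 2018; Zhu et al., 2023). Those results do not cover a list that grows forever.

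Our question is this: if the supply of improvements is perfectly regular, does the market absorb it regularly?

We show that, for small launch shares, it does so up to a critical speed of innovation, and we find that speed asymptotically, including its constant. The result is global on both sides of the threshold. We also describe the waves far above the threshold, and show that steady progress is the worst long-run regime for the representative consumer.

The closest mathematical work concerns fitness waves in population genetics. There, a small cutoff at the leading edge has logarithmic effects (Tsimring et al., 1996; Brunet and Derrida, 1997), and the edge and the bulk are linked by delayed feedback (Fisher, 2013). Growth rates in those fitness models are linear in fitness, and we show that the instability disappears if the logit is replaced by such a rule. The instability also resembles the loss of self-similarity in higher-order Emden–Fowler equations (Kozlov, 1999; Astashova, 2019), although no result from that theory is used.

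Section 2 reviews the model. Section 3 adds steady innovation and states the speed limit. Section 4 describes the waves and their effect on utility, and section 5 concludes. The longer proofs are in the appendices.

## 2. Review of diffusion consumer theory

### 2.1 Choice weighted by popularity

Product $i$ has mean utility $U_i$ and is used by a share $S_i$ of consumers, whose tastes have Gumbel width $\sigma$. Write $x_i=e^{U_i/\sigma}$. With strongly interacting consumers and a common product lifetime $\tau$, the model of Mercure (2016) is

$$
\tau\frac{dS_i}{dt}=P_i-S_i,\qquad P_i=\frac{x_iS_i}{Z},\qquad Z=\sum_j x_jS_j. \tag{1}
$$

The $P_i$ are the shares of current sales, and $\overline U=\sigma\log Z$ is the utility of the representative consumer. We study this multinomial form only, and make no claim about the pairwise Lotka–Volterra approximation also given in that paper.

### 2.2 Limits of a fixed list of products

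In eq. (1), the ratio of the shares of two products always moves in favour of the better one. The best product present eventually takes the market, and progress stops. Lasting progress requires new products. Since a product without users has no sales, each new product must be given a small start.

## 3. A theory for markets under steady innovation

### 3.1 The supply of new products

We specify the supply as regularly as possible. Products are launched continuously, and the utility of the newest one rises at a constant rate $g>0$. A fraction $\varepsilon\in(0,1)$ of purchases goes to the newest product regardless of its popularity, as with the innovators of Bass (1969). All other purchases follow eq. (1). Put

$$
\gamma=\frac{g\tau}{\sigma},\qquad \nu=\frac1\gamma,\qquad L=\log\frac1\varepsilon .
$$

From now on time is measured in units of $\sigma/g$, so that the product launched at time $m$ has $x=e^m$. The market is a probability measure $S_t$ on $(0,e^t]$, with $S_0$ arbitrary, and

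$$
\partial_tS_t=\nu\left[(1-\varepsilon)P_t+\varepsilon\delta_{e^t}-S_t\right],\qquad P_t(dx)=\frac{xS_t(dx)}{Z(t)},\qquad Z(t)=\int x\,S_t(dx). \tag{2}
$$

Let $\theta(t)=(1-\varepsilon)\nu\int_0^t dr/Z(r)$. The initial products, and those launched at times $m\in(0,t]$, have the respective shares

$$
e^{x\theta(t)-\nu t}S_0(dx),\qquad \varepsilon\nu\exp\left[e^m(\theta(t)-\theta(m))-\nu(t-m)\right]dm. \tag{3}
$$

Thus $\theta'$ is a locally Lipschitz functional of the past of $\theta$, and there is a unique local solution. The total share stays equal to one, and

$$
Z'=\nu\left[(1-\varepsilon)\frac{\operatorname{Var}_{S_t}(x)}{Z}+\varepsilon(e^t-Z)\right]\ge0. \tag{4}
$$

Hence $\theta'\le\nu/Z(0)$, and the solution is global. By Gronwall's inequality, on bounded time intervals it depends continuously on $\varepsilon\in[0,1)$ and on $S_0$. Measures carry the total variation norm throughout, normalised to agree with the $L^1$ norm of densities.

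The *age* of product $x$ is $s=t-\log x$, and $\rho_t$ denotes the distribution of ages under $S_t$. The *lag* of the market is

$$
\ell(t)=t-\frac{\overline U(t)}\sigma=-\log\int e^{-s}\rho_t(ds)\ge0 .
$$

It is the distance, in logit units, between the newest product and the representative consumer. Steady progress means constant lag.

### 3.2 The steady state and the echo of the past

By eq. (3), a stationary age distribution has the form

$$
K(s)=\varepsilon\nu\exp\left[\psi_*(1-e^{-s})-\nu s\right],\qquad s\ge0. \tag{5}
$$

Its mass increases from $\varepsilon$ to infinity as $\psi_*$ increases from zero, so exactly one $\psi_*>0$ gives mass one. Put $q=e^{-\ell_*}=\int e^{-s}K(s)\,ds$. Integrating $K'=(\psi_*e^{-s}-\nu)K$ gives $\psi_*=(1-\varepsilon)\nu e^{\ell_*}$. So $K$ does solve eq. (2), with constant lag $\ell_*$.

For an arbitrary market, eq. (4) gives $(e^{-\ell})'\ge\varepsilon\nu-(1+\varepsilon\nu)e^{-\ell}$. The lag is therefore bounded. We can then define the bounded function

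$$
\psi(t)=e^t\left(\theta(\infty)-\theta(t)\right)=\psi_*\int_0^\infty e^{\ell(t+r)-\ell_*-r}dr,\qquad \psi'=\psi-\psi_*e^{\ell-\ell_*}. \tag{6}
$$

With $u=\psi-\psi_*$, the second expression in eq. (3) becomes

$$
\rho_t(s)=K(s)\exp\left[u(t-s)-e^{-s}u(t)\right],\qquad 0\le s<t. \tag{7}
$$

The initial products hold a share of at most $e^{\theta(\infty)-\nu t}$.

Since $u$ and $u'$ are bounded, every sequence $t_j\to\infty$ has a subsequence along which $u(t_j+\cdot)$ converges locally uniformly. We call the limit a *limit trajectory*, and keep the symbols $u,\rho_t,\ell$ for it. By dominated convergence the age distributions converge in norm, and eq. (7) holds in the limit for all $s\ge0$. A limit trajectory is therefore a bounded solution of

$$
\int_0^\infty K(s)\exp\left[u(t-s)-e^{-s}u(t)\right]ds=1,\qquad t\in\mathbb R. \tag{8}
$$

The only constant solution is zero. Eqs. (6)–(8) thus show that four properties are equivalent: the lag has a limit; $u(t)\to0$; every limit trajectory vanishes; and $\rho_t\to K$. When they hold, we say that the market *settles*.

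### 3.3 A speed limit for steady progress

The initial markets form a complete metric space. A subset is *meagre* if it is a countable union of nowhere dense sets, in which case its complement is dense.

**Theorem 1.** *Let*

$$
\gamma_c=\frac{\pi^4}{2\log^3(1/\varepsilon)}.
$$

*For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ such that the following hold for all $\varepsilon<\varepsilon_0$.*

*(i) If $0<\gamma\le(1-\eta)\gamma_c$, every market settles.*

*(ii) If $\gamma\ge(1+\eta)\gamma_c$, the initial markets that settle form a meagre set. For all others, the lag is bounded and has no limit.*

The proof occupies Appendices A–C. The following heuristic explains the constant. Near the steady state, eq. (8) reads

$$
u(t)\approx e^{\ell_*}\int_0^\infty K(s)u(t-s)\,ds .
$$

A disturbance returns when the products launched during it reach the bulk of the market. Let $\mu$ and $\varsigma^2$ be the mean and variance of $K$. The echo arrives after a delay $\mu$, amplified by $e^{\ell_*}\approx e^\mu$. The spread of ages damps a wave of period $\mu$ by about $e^{-2\pi^2\varsigma^2/\mu^2}$. Amplification wins when $\mu^3>2\pi^2\varsigma^2$. Near the threshold, $\varsigma^2\sim\gamma$ and $\mu\sim\sqrt{2\gamma L}$, which gives $\gamma L^3>\pi^4/2$.

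### 3.4 Why a linear replicator misses the effect

Suppose instead that growth rates are linear in utility, so that the share of the product with $\log x=m$ grows at rate $\nu(m-\bar m-\varepsilon)$. Here $\bar m$ is the market mean of $m$, assumed finite, and launches are as before. Put $N(t)=\exp[\nu\int_0^t(\bar m+\varepsilon)-\nu t^2/2]$. Then $\rho_t(s)=\varepsilon\nu e^{-\nu s^2/2}N(t-s)/N(t)$, and normalisation gives

$$
N(t)=e^{-\nu t^2/2}\int x^{\nu t}S_0(dx)+\varepsilon\nu\int_0^te^{-\nu s^2/2}N(t-s)\,ds .
$$

By the renewal theorem (Feller, 1971, ch. XI), $N$ is asymptotic to a positive multiple of an exponential. So $\rho_t$ converges for every $\gamma$ and $\varepsilon$. The speed limit depends on the exponential form of the logit.

## 4. Hits, flops and the utility of the representative consumer

### 4.1 Most improvements fail

Far above the threshold, we can describe the market for all time.

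**Theorem 2.** *Fix $\gamma>0$, an initial market $S_0$ and $\delta>0$, and put $T=\log(\gamma L)$. There are $c,C>0$ such that, for all small enough $\varepsilon$, there are dates $m_1<m_2<\cdots$ with the following properties.*

*(i) $|m_{j+1}-m_j-T|\le\delta$ for every $j$.*

*(ii) The products launched within $\delta$ of $m_j$ receive at least $1-\delta$ of the sales $P_t$, at all times $t\in[m_j+1+\delta,\;m_{j+1}+1-\delta]$.*

*(iii) The products launched after time zero and outside these bands never hold, together, a share above $\varepsilon^c$.*

*(iv) The upper and lower long-run time averages of the lag lie within $C$ of $T/2$. By comparison, $\ell_*=T+o(1)$ as $\varepsilon\to0$.*

The proof is in Appendix D. It identifies each hit as the product launched when the rising lag reaches $T$. Earlier products have too little advantage over the incumbent to grow in time. Later products are better, but the hit saturates the market while they are still rare. Every flop launched after a hit is better than that hit.

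### 4.2 Steady progress is the worst regime

Part (iv) of Theorem 2 reflects a general law. Write $\langle\cdot\rangle_R$ for the time average over $[0,R]$.

**Theorem 3.** *For all $\gamma>0$, $\varepsilon\in(0,1)$ and $S_0$, as $R\to\infty$,*

$$
\langle\ell\rangle_R\le\ell_*-\frac{\left\langle\|\rho_t-K\|^2\right\rangle_R}{2\psi_*(1-q)}+o(1).
$$

*Proof.* Extend $u$ by zero to negative times, and let $\tilde\rho_t$ be given by eq. (7) for all $s\ge0$. Then $\|\tilde\rho_t-\rho_t\|\to0$, so the mass of $\tilde\rho_t$ tends to one. Pinsker's inequality gives

$$
qu(t)-\int_0^\infty K(s)u(t-s)\,ds=\int K\log\frac{K}{\tilde\rho_t}\ge\tfrac12\|\rho_t-K\|^2-o(1).
$$

Since $u$ is bounded, the left side has average $-(1-q)\langle u\rangle_R+o(1)$. Averaging the differential equation in (6) gives

$$
\langle u\rangle_R=\psi_*\langle e^{\ell-\ell_*}-1\rangle_R+o(1)\ge\psi_*\langle\ell-\ell_*\rangle_R+o(1).
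$$

Combining the two relations proves the theorem. ∎

## 5. Conclusions

First, waves of adoption do not require waves of invention. In this model, constant tastes, imitation and a regular supply of improvements are enough to produce them.

Second, the size of a very small launch share cannot be treated as an innocuous numerical choice. It sets the critical speed, and far above that speed it sets the interval between hits.

Third, fluctuations that persist in time average raise the long-run utility of the representative consumer. In the regime of Theorem 2 they halve the lag, to leading order. This is a statement about $\overline U$, and Mercure (2016) gives reasons for caution in reading $\overline U$ as social welfare.

The threshold is asymptotic, and we give no explicit value of $\varepsilon_0$. We have not shown that markets which fail to settle approach an exactly periodic orbit. Unequal lifetimes, discrete launches and the pairwise model are not treated.

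## Appendix A: Estimating the steady state

The density $K$ is log-concave. We use the following standard facts (see Lovász and Vempala, 2007, section 5). Convolutions and tail functions of log-concave densities are log-concave. A log-concave density with standard deviation $d$ is unimodal, is at most $1/d$, and is at least $c_0/d$ within distance $c_0d$ of its mean. Its third absolute central moment is at most $C_0d^3$. Here $c_0$ and $C_0$ are universal.

The tail $\bar K(s)=\int_s^\infty K$ therefore satisfies

$$
\bar K(s+s')\le\bar K(s)\bar K(s'). \tag{A.1}
$$

Integrating over $s,s'\ge0$ gives $\int s^2K\le2\mu^2$, so $\varsigma\le\mu$. Put

$$
D=\frac{\varsigma^2}{2\mu^3},\qquad s_0=\log\frac{\psi_*}\nu .
$$

Consider a sequence of parameters with $\nu\to\infty$. If $s_0\ge0$, then

$$
K(s_0+y)=\varepsilon\nu\,e^{\nu(e^{s_0}-1-s_0)}\,e^{-\nu(e^{-y}-1+y)},\qquad y\ge-s_0 .
$$

In the variable $\sqrt\nu\,y$, the last factor tends to the standard Gaussian function, and by log-concavity it has a uniform exponential bound. After passing to a subsequence, one of three cases holds.

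*Case 1: $s_0\sqrt\nu\to\infty$.* Dominated convergence and $\int K=1$ give

$$
\mu\sim s_0,\qquad\varsigma^2\sim\frac1\nu,\qquad \nu(e^{s_0}-1-s_0)=L-\tfrac12\log(2\pi\nu)+o(1). \tag{A.2}
$$

*Case 2: $s_0\sqrt\nu$ is nonnegative and bounded.* The limits are truncated Gaussians. Both $\mu$ and $\varsigma$ have exact order $\nu^{-1/2}$.

*Case 3: $s_0<0$.* At fixed $\nu$, the mean of the normalised density (5) increases with $\psi_*$, so $\mu=O(\nu^{-1/2})$. The density is decreasing, hence a mixture of uniform densities on intervals starting at zero. This gives $\varsigma^2\ge\mu^2/3$.

In Cases 2 and 3 we have $\mu\to0$ and $D\to\infty$. We also have $1=\int K=O(\varepsilon\sqrt\nu)$.

**Lemma A.** *Along any sequence with $\varepsilon\to0$ and $\limsup\gamma L^3<\pi^4/2$, we have $\mu\to0$ and $\liminf D>1/(4\pi^2)$.*

*Proof.* Here $\nu\to\infty$, and only Case 1 remains to be checked. Eq. (A.2) gives $\nu s_0^2/2\le L$ eventually. So $\nu s_0^3\le(8\gamma L^3)^{1/2}$, whose upper limit is below $2\pi^2$. Hence $s_0\to0$, and the claim follows from $D\sim1/(2\nu s_0^3)$. ∎

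## Appendix B: Demonstrating convergence below the threshold

Suppose that Theorem 1(i) is false. By Lemma A, there is a sequence of parameters with

$$
\mu\to0,\qquad D\to D_\infty\in\left(\frac1{4\pi^2},\infty\right],
$$

each having a nonzero limit trajectory $u$. Constants $c,C>0$ below are independent of the position in this sequence, and may change from line to line. We bound these trajectories uniformly, and then pass to a limiting equation on a circle.

**Step 1: the lag is at most $3\mu$.** Put $\Delta=\ell(t)-\ell_*$ and $m=t-s$. Since $Z$ is nondecreasing, $e^m(\theta(t)-\theta(m))\ge\psi_*se^{\Delta-s}$. Eqs. (3) and (5), with $1-e^{-s}\le s$, give

$$
\rho_t(s)\ge K(s)\exp\left[\psi_*s(e^{\Delta-s}-1)\right]\ge K(s)\left[1+\psi_*s(\Delta-s)\right].
$$

On a limit trajectory this holds for all $s\ge0$. Integration gives $\Delta\mu\le\int s^2K\le2\mu^2$. Jensen's inequality gives $\ell_*\le\mu$, so $\ell\le3\mu$.

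**Step 2: a perturbed renewal equation.** Let $v=e^u$ and $F=v-K*v$. By eq. (7),

$$
(K*v)(t)=\int v(t)^{e^{-s}}\rho_t(s)\,ds. \tag{B.1}
$$

For $X\in[0,1]$, convexity of $X\mapsto v^X$ gives $(1-X)(v-1)\le v-v^X\le(1-X)v\log v$. Therefore

$$
(1-e^{-\ell})(v-1)\le F\le(1-e^{-\ell})\,v\log v,\qquad 0<1-e^{-\ell}\le3\mu. \tag{B.2}
$$

In particular $F$ has the sign of $v-1$, and $F\ge-3\mu$. With $K_j$ the $j$-fold convolution of $K$, and $K_0$ the unit mass at zero,

$$
v=K_n*v+\sum_{j=0}^{n-1}K_j*F. \tag{B.3}
$$

We also have

$$
\liminf_{t\to\infty}v\le1\le\limsup_{t\to\infty}v. \tag{B.4}
$$

Indeed, suppose that $\liminf u=u_0>0$. Fatou's lemma in eq. (8), along times where $u\to u_0$, gives $1\ge\int Ke^{u_0(1-e^{-s})}ds>1$. The other inequality is symmetric, because $u$ is bounded.

**Step 3: $\int_Iv\le C\mu$ on every interval $I$ of length $\mu$.** Let $n$ be the least integer with $c_0\varsigma\sqrt n\ge2\mu$. Then $\varsigma\sqrt n\le C\mu$ and $n\mu\le C/D\le C$. So $K_n\ge c/\mu$ within $2\mu$ of its mean. Eq. (B.3) gives

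$$
v\ge\frac c\mu\int_Iv-C
$$

on an interval $[t_0-2\mu,t_0]$. It suffices to show that $v\ge4$ on such an interval is impossible.

If it held, eq. (B.4) would give a first time $t_1>t_0$ with $v(t_1)=3/2$. On $[t_0,t_1]$ we have $v\ge K*v$. Run a random walk down from $t_1$, with independent steps of density $K$, until it passes $t_0$. The values of $v$ along the walk form a bounded supermartingale. By eq. (A.1), the overshoot exceeds $2\mu$ with probability at most $\bar K(2\mu)\le1/2$. Hence $v(t_1)\ge2$, a contradiction.

**Step 4: $v\le C$.** Sum Step 3 over consecutive intervals and use the unimodality of $K_n$. This gives

$$
K_n*v\le C(1+\mu\sup K_n)\le C\left(1+(n\mu)^{-1/2}\right). \tag{B.5}
$$

Let $B=\sup v$, and assume $B\ge e$. By eq. (B.1) and Jensen's inequality, $K*v\ge v^{e^{-\ell}}\ge v^{1/2}$ wherever $v\ge1$. So eq. (B.5) with $n=1$ gives $B\le C/\mu$, and $\mu\log B\to0$.

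Now take $n=\lfloor1/(6\mu\log B)\rfloor\ge1$. Eqs. (B.2), (B.3) and (B.5) give $B\le C(1+\sqrt{\log B})+B/2$. Thus $B\le C$.

**Step 5: regularity.** Let $a=\sup|v-1|\in(0,C]$, so that $|F|\le Ca\mu$. For $j\ge1$, unimodality gives $\|K_j(\cdot+h)-K_j\|_1\le2|h|/(\varsigma\sqrt j)$. Apply eq. (B.3) to $v-1$ with $n=\lceil1/\mu\rceil$, bounding the term $j=0$ directly. We obtain

$$
|v(t+\mu y)-v(t)|\le Ca\left(|y|D^{-1/2}+\mu\right). \tag{B.6}
$$

Define

$$
W(t)=\frac1\mu\int_0^\infty\bar K(s)v(t-s)\,ds .
$$

Then $W'=F/\mu$ has the sign of $v-1$. The weight $\bar K/\mu$ is a probability density with mean at most $\mu$. So $|W-v|\le Ca(D^{-1/2}+\mu)$.

**Step 6: the case $D_\infty=\infty$.** Eventually $|W-v|\le a/4$. At some time $|v-1|>3a/4$, say $v-1>3a/4$, and then $W-1>a/2$. As long as $W-1>a/2$, we have $v-1>a/4$ and $W$ increases. So $v-1>a/4$ from then on, contrary to eq. (B.4). The other sign is treated in the same way.

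**Step 7: the limiting equation when $D_\infty<\infty$.** For $s$ with density $K$, the variable $\xi=s/\mu-1$ has mean zero, variance $2D\mu$, and $\mathbb E|\xi|^3=O(\mu^{3/2})$.

We first bound $W$ below. If $v(t)\ge1/2$, eq. (B.6) gives $v\ge1/4$ on $[t-c\mu,t]$. Also $\bar K\ge1/2$ on $[0,\mu/2]$, by Chebyshev's inequality. So $W(t)\ge c_1$ for a constant $c_1>0$. If $W$ were ever below $c_1$, it would keep decreasing with $v<1/2$, contrary to eq. (B.4). Hence $W\ge c_1$ always.

Shift time so that $|v(0)-1|\ge a/2$, and set

$$
w(r,y)=\frac1a\left[v\big(\mu(\lfloor r/\mu\rfloor+y)\big)-1\right].
$$

With $F$ evaluated at the same argument as $v$,

$$
w(r,y)=\mathbb E\,w(r-\mu,y-\xi)+\frac Fa,\qquad w(r+\mu,y)=w(r,y+1). \tag{B.7}
$$

Eq. (B.6) gives $|w(r,y)-w(r,y')|\le C(|y-y'|+\mu)$. Iterating the first identity in (B.7) then gives $|w(r+n\mu,y)-w(r,y)|\le C(\sqrt{n\mu}+n\mu)$.

Along a subsequence, therefore, $a\to a_\infty\ge0$ and $w$ converges locally uniformly. The limit, still denoted $w$, is bounded, continuous and uniformly Lipschitz in $y$. It has period one in $y$, by the second identity in (B.7), and $|w(0,0)|\ge1/2$.

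We next identify the source term. Eq. (8) gives

$$
F(t)=\int K(s)v(t-s)\left[v(t)^{1-e^{-s}}-1\right]ds .
$$

Fix $v_0>0$. Where $v(t)\ge v_0$, the bracket equals $(s+O(s^2))\log v(t)$. Moreover,

$$
\int sK(s)v(t-s)\,ds=\mu(K*v)(t)+O(\varsigma)=\mu\,(v(t)+o(1)).
$$

So $F=\mu v\log v+o(a\mu)$ uniformly on $\{v\ge v_0\}$. If $a_\infty=0$, this covers all times. Where $v\le1$, splitting eq. (B.1) at $s=\log2$ gives

$$
|F|\le3\mu\sqrt v\,|\log v|+C\bar K(\log2)\le3\mu\sqrt v\,|\log v|+C\mu^2 .
$$

Letting $v_0\to0$, we see that $F=\mu v\log v+o(a\mu)$ holds uniformly when $a_\infty>0$ as well.

Multiply eq. (B.7) by a smooth test function of compact support, integrate, and expand the test function to second order. In the limit,

$$
w_r=D_\infty w_{yy}+w\quad\text{if }a_\infty=0,
$$

while for $a_\infty>0$ the function $V=1+a_\infty w\ge0$ satisfies

$$
V_r=D_\infty V_{yy}+V\log V. \tag{B.8}
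$$

These equations hold for all $r\in\mathbb R$, and by parabolic regularity the solutions are classical.

**Step 8: the limit is trivial.** Suppose $a_\infty>0$. The functions $y\mapsto\bar K(\mu y)$ tend in $L^1$ to the indicator of $[0,1]$. So $W\ge c_1$ implies $\int_0^1V\,dy\ge c_1$ for every $r$.

Let $H$ solve $H_r=D_\infty H_{yy}$ with $H(0,\cdot)=V(r_0,\cdot)$. Differentiation shows that $H^{e^r}$ is a subsolution of eq. (B.8) for $r>0$. The comparison principle applies, since the derivative of $V\log V$ is bounded above on bounded sets. Thus $V(r_0+1,\cdot)\ge H(1,\cdot)^e\ge c$ for every $r_0$.

The function $p=\partial_y\log V$ is now smooth and bounded, has mean zero, and solves

$$
p_r=D_\infty(p_{yy}+2pp_y)+p .
$$

The cubic term in its energy integrates to zero. By Wirtinger's inequality,

$$
\frac12\frac d{dr}\int_0^1p^2\,dy=-D_\infty\int_0^1p_y^2\,dy+\int_0^1p^2\,dy\le-(4\pi^2D_\infty-1)\int_0^1p^2\,dy .
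$$

The energy is bounded as $r\to-\infty$, so $p=0$. Then $\log V$ is a bounded multiple of $e^r$, and $V=1$.

If $a_\infty=0$, the same argument with $p=w_y$ gives $w=0$. In both cases this contradicts $|w(0,0)|\ge1/2$, and Theorem 1(i) follows. ∎

Eq. (B.8) is the logarithmic heat equation, studied on the line by Alfaro and Carles (2017). The last step uses the classical Cole–Hopf substitution and the energy identity for Burgers' equation. The critical value $1/(4\pi^2)$ is also that of the logarithmic Sobolev inequality on the circle (Weissler, 1980).

## Appendix C: Demonstrating non-convergence above the threshold

Define

$$
\chi(\lambda)=\frac1q\int_0^\infty K(s)e^{-\lambda s}ds .
$$

The equation $\chi(\lambda)=1$ always has the root $\lambda=1$. Theorem 1(ii) follows from the next two lemmas.

**Lemma C.1.** *Along any sequence with $\varepsilon\to0$ and $\liminf\gamma L^3>\pi^4/2$, the equation $\chi=1$ eventually has a non-real root with positive real part.*

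*Proof.* Substituting $y=\psi_*e^{-s}$ gives

$$
\chi(1+z)=\psi_*^{-z}\,\frac{\int_0^{\psi_*}y^{\nu+z}e^{-y}dy}{\int_0^{\psi_*}y^{\nu}e^{-y}dy}. \tag{C.1}
$$

Let $\Psi=(\log\Gamma)'$, and put

$$
b=\log\psi_*-\Psi(\nu+1),\qquad \kappa=\Psi'(\nu+1),\qquad h=\frac\kappa{b^2},\qquad\beta=\min(1,b).
$$

Recall that $1/(\nu+1)\le\kappa\le\min(1/\nu,2)$. By passing to subsequences, it suffices to treat two cases.

If $\nu$ is bounded, then $b\to\infty$, because $1=\int K\le\varepsilon e^{\psi_*}$ gives $\psi_*\ge L$.

If $\nu\to\infty$, then $\nu=O(L^3)$ and $\varepsilon\sqrt\nu\to0$. So Case 1 of Appendix A holds, and $\nu(e^{s_0}-1-s_0)\sim L$. Along subsequences with $s_0\to0$, this gives $\nu s_0^3\sim(8\gamma L^3)^{1/2}$. Along those with $s_0$ bounded away from zero, $\nu s_0^3\to\infty$. Hence $\liminf\nu s_0^3>2\pi^2$. Also $b=s_0+O(1/\nu)\sim s_0$.

In both cases $h\to0$, and eventually $2\pi^2h/b\le1-2\alpha$ for a fixed $\alpha\in(0,1/2)$. In particular $h=O(\beta)$. Let $\zeta=bz$ range over the disc with centre $\zeta_0=2\pi i-2\pi^2h$ and radius $\alpha\beta$. On this disc $z$ is non-real and $|\operatorname{Re}z|\le1-\alpha$.

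The series for $\Psi''$ gives $|\Psi''|\le C\kappa^2$ on the segment from $\nu+1$ to $\nu+1+z$. Taylor's formula therefore gives

$$
-z\log\psi_*+\log\frac{\Gamma(\nu+1+z)}{\Gamma(\nu+1)}=-\zeta+\frac h2\zeta^2+O\!\left(\frac{\kappa^2}{b^3}\right)=-\zeta-2\pi^2h+O(h\beta).
$$

The same expansion shows that $|\Gamma(\nu+1+z)|\sim\Gamma(\nu+1+\operatorname{Re}z)$. So replacing the integrals in eq. (C.1) by complete gamma functions causes a relative error $O(\Pr(Y>\psi_*))$, where $Y$ is a gamma variable of shape $\nu+2$.

For bounded $\nu$, this error tends to zero and $\beta=1$. For $\nu\to\infty$, we have $\psi_*-\nu\ge\nu s_0\ge c\nu^{2/3}$. The fourth central moment of $Y$ then bounds the error by $O(\nu^{-2/3})$, while $\beta\ge c\nu^{-1/3}$. In both cases the error is $o(\beta)$.

Thus an analytic branch of the logarithm satisfies

$$
\log\chi(1+z)+2\pi i=\zeta_0-\zeta+o(\beta)
$$

on the disc. Rouché's theorem gives a zero there, at which $\operatorname{Re}(1+z)\ge\alpha$. ∎

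**Lemma C.2.** *For any $\gamma$ and $\varepsilon$ such that $\chi=1$ has a non-real root $\lambda_1$ with positive real part, the initial markets that settle form a meagre set.*

*Proof.* Suppose not. For positive integers $k,R$, let $E_{k,R}$ be the set of initial markets with $|\ell(t)-\ell_*|\le1/k$ for all $t\ge R$. These sets are closed, so their boundaries are nowhere dense. Some market $S_0$ therefore settles and lies on none of the boundaries.

For every $k$, this market is interior to some $E_{k,R}$. Together with continuity on bounded time intervals, this shows that $\tilde S_0\to S_0$ implies $\sup_t|\tilde\ell-\ell|\to0$. By eq. (6), it also implies $\sup_t|\tilde u-u|\to0$.

The roots of $\chi=1$ in the closed right half-plane are finite in number, by the Riemann–Lebesgue lemma. Choose $\lambda_0\in(0,\min(1,\operatorname{Re}\lambda_1))$ with no root on the line $\operatorname{Re}\lambda=\lambda_0$. Let $\mathcal X$ be the space of continuous $f$ on $[0,\infty)$ with $e^{-\lambda_0t}f(t)\to0$, normed by $\sup e^{-\lambda_0t}|f|$. Define

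$$
(\mathcal Af)(t)=e^{-\ell(t)}f(t)-\int_0^t\rho_t(t-m)f(m)\,dm-f(0)\int xe^{x\theta(t)-\nu t}S_0(dx).
$$

We derive two incompatible bounds on the codimension of its range.

*The range is closed, with codimension at least three.* We use the following theorem of Krein (1958). If $k\in L^1(\mathbb R)$ and its Fourier transform never equals one, then $f\mapsto f-\int_0^\infty k(\cdot-m)f(m)\,dm$ is Fredholm on $C_0[0,\infty)$. Take $k(s)=q^{-1}K(s)e^{-\lambda_0s}$ for $s\ge0$, and zero otherwise. Then

$$
(\mathcal A_*f)(t)=f(t)-\frac1q\int_0^tK(t-m)f(m)\,dm
$$

is Fredholm on $\mathcal X$. It is injective, by uniqueness for Volterra equations. Its range is annihilated by the independent functionals $f\mapsto\int_0^\infty e^{-\lambda t}f\,dt$ for $\lambda=1,\lambda_1,\bar\lambda_1$. So its index is at most $-3$.

The difference $e^{\ell}\mathcal A-\mathcal A_*$ consists of a rank-one operator and a Volterra operator with continuous kernel. Since the market settles, the $L^1(dm)$ norm of that kernel tends to zero as $t\to\infty$. The difference is therefore compact, by the Arzelà–Ascoli theorem. So $\mathcal A$ is Fredholm with index at most $-3$.

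*The operator is bounded below.* Suppose $\mathcal Af=0$, and put $d(t)=f(0)-e^{-t}f(t)$. Then

$$
Z(t)d(t)=\int_0^te^m\rho_t(t-m)d(m)\,dm,
$$

so $d=0$ and $f=f(0)e^t$. Since $\lambda_0<1$, this forces $f=0$. An injective operator with closed range is bounded below.

*The range has codimension at most one.* Fix $x\in(0,1]$, let $\tilde S_0=(1-h)S_0+h\delta_x$ with $h\downarrow0$, and put $f=\tilde u-u$. This function is bounded, so it lies in $\mathcal X$. Both markets have total share one. Subtract these two identities, using eqs. (3) and (7) and $\tilde\theta-\theta=f(0)-e^{-t}f(t)$. Expanding the exponentials gives

$$
\mathcal Af=hg_x+O\left(\|f\|_\infty(\|f\|_{\mathcal X}+h)\right)\quad\text{in }\mathcal X,
$$

where

$$
g_x(t)=e^{x\theta(t)-\nu t}-\int e^{x'\theta(t)-\nu t}S_0(dx').
$$

Since $\|f\|_\infty\to0$ and $\mathcal A$ is bounded below, $\|f\|_{\mathcal X}=O(h)$. Hence $\mathcal A(f/h)\to g_x$, and $g_x$ lies in the range.

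The map $\theta$ is a homeomorphism from $[0,\infty]$ onto a compact interval. The exponentials $e^{x\theta}$, $x\in(0,1]$, span a dense subspace of the continuous functions on that interval, by uniqueness of Laplace transforms. So the functions $e^{x\theta(t)-\nu t}$ span a dense subspace of $\mathcal X$. They differ from the $g_x$ by a single function independent of $x$. The range thus has codimension at most one, a contradiction. ∎

## Appendix D: Deriving the succession of hits and flops

We prove Theorem 2 with $4\delta$ in place of $\delta$. We may assume that $\delta\le1/100$ and $\nu(e^\delta-1)\le1/3$. Choose $C_1>2$ with $1-e^{-\nu(C_1-2)}>e^{-\delta/2}$. For a constant $C_2\ge C_1+1$, call $t_0$ a *starting time* if

$$
\ell(t_0)\le C_2,\qquad S_{t_0}\{x>e^\delta Z(t_0)\}\le e^{-\sqrt L}.
$$

A first starting time exists. For $\varepsilon=0$ we have $\theta\to\infty$, so $Z$ tends to the top $x_0$ of the support of $S_0$. Fix $t_0$ with $Z(t_0)>e^{-\delta}x_0$, and take $C_2\ge t_0-\log Z(0)$. For small $\varepsilon$ the inequality for $Z(t_0)$ persists, and the products launched by then hold a share $O(\varepsilon)$.

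We show that each starting time leads to another. All constants and all $o(1)$ terms depend only on $\nu,\delta,C_1,C_2$, so the estimates are uniform over cycles. A share is *negligible* if it is smaller than every power of $1/L$.

Eq. (2) is unchanged when $t$ and $\log x$ are shifted together. So assume $Z(t_0)=1$, which gives $0\le t_0\le C_2$. We follow the market until $t_0'=T+C_1$. Throughout this period $Z\ge1$ and $x\le CL$.

Call the products present at $t_0$ *old*. Their growth rates are at most $\nu e^{C_2}$, so their shares are multiplied by at most a power of $L$. Those with $x>e^\delta$ stay negligible. By eq. (3), a *new* product, launched at $m>t_0$, has density

$$
\nu\exp\left[L(G(m,t)-1)-\nu(t-m)\right],\qquad G(m,t)=(1-\varepsilon)e^{m-T}\int_m^t\frac{dr}{Z(r)}. \tag{D.1}
$$

Differentiating gives

$$
\partial_mG=G-(1-\varepsilon)e^{\ell(m)-T}. \tag{D.2}
$$

Since $Z\ge1$, we have $G\le e^{m-T}(t-m)\le e^{t-T-1}$, and $\partial_mG$ is bounded. The total share is one and $t-m=O(\log L)$, so eq. (D.1) forces

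$$
G\le1+o(1). \tag{D.3}
$$

**Step 1: stagnation.** Up to $t_-=T+1-\delta$ we have $G\le e^{-\delta}$, so the new products hold at most $e^{-cL}$. Hence $Z\le e^\delta+o(1)$ and $\int x^2dS_t\le e^\delta Z+o(1)$. Eq. (4) gives $(\log Z)'\le1/2$, that is, $\ell'\ge1/2$.

There is thus a unique $m_*\in[t_0,t_-]$ with $\ell(m_*)=T$, and $T\le m_*\le T+2\delta$. The *band* of this cycle consists of the products with $|m-m_*|\le\delta/4$.

**Step 2: selection of the band.** Let $t\in[t_-,t_0']$. For $t_0<m\le m_*-\delta/8$, eq. (D.2) gives $\partial_mG\ge G-e^{-\delta/16}$. If $G$ were close enough to one at some $m\le m_*-\delta/4$, it would violate eq. (D.3) at $m+\delta/8$.

On $[m_*+\delta/8,t_-]$, eqs. (D.2) and (D.3) give $\partial_mG\le1-e^{\delta/16}+o(1)$, which is bounded above by a negative constant. Together these observations show that

$$
G(m,t)\le1-c\quad\text{for all }m\in(t_0,t_-]\text{ outside the band}. \tag{D.4}
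$$

**Step 3: takeover.** Eq. (D.3) at $m=m_*$ gives

$$
\int_{m_*}^{t_0'}\frac{dr}{Z}\le1+o(1). \tag{D.5}
$$

So $Z$ reaches $e^{2\delta}$ at a time $t_*\in(t_-,m_*+1+3\delta]$.

The products below the band contribute at most $e^\delta+o(1)$ to $Z$. After $t_*$, the products in or above the band therefore receive at least $\delta/2$ of $P_t$. By eq. (2), their share is at least a positive constant from $t_*+\delta$ onwards. Thus $Z\ge cL$ from that time, which is earlier than $T+2$.

**Step 4: later products fail.** The interval $[m_*,t_-]$ contributes at least $(1-3\delta)e^{-2\delta}\ge1-5\delta$ to the integral in eq. (D.5). Hence $\int_{t_-}^{t_0'}dr/Z\le6\delta$. For $m\in[t_-,T+2]$, this gives $G\le6e^2\delta<1/2$. For $m\ge T+2$, Step 3 gives $G=O(1/L)$.

So eq. (D.4) extends to all new products outside the band. They hold at most $e^{-cL}$ throughout the cycle, for a possibly smaller $c>0$. The band receives $1-o(1)$ of $P_t$ on $[t_*+\delta,t_0']$.

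By eq. (2) and the choice of $C_1$, the band has share at least $e^{-\delta/2}$ at $t_0'$. Therefore

$$
m_*-\tfrac34\delta\le\log Z(t_0')\le m_*+\delta .
$$

It follows that $\ell(t_0')\le C_1+1$, and that every product with $x>e^\delta Z(t_0')$ lies above the band. So $t_0'$ is a starting time, and the construction repeats forever.

**Step 5: the four assertions.** Let $m_j$ be the centre of the band in cycle $j$, in the original time coordinate. The last display and Step 1 give $|m_{j+1}-m_j-T|\le3\delta$. This proves (i).

Call a product launched after time zero a *flop* if it lies in no band. During a cycle, new flops hold at most $e^{-cL}$. Old flops above the preceding band start with at most that share, and are multiplied by at most a power of $L$. The same holds for all old flops in the first cycle.

The ratio of any worse product to the preceding band can only decrease. That band has share at least $1/2$ at the start of the cycle and at most $\delta/2$ at its end. Suppose the flops below it start with share $R_j$. They then hold at most $2R_j$ during the cycle, and

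$$
R_{j+1}\le\delta R_j+e^{-cL/2},\qquad R_1=0 .
$$

This proves (iii).

The band of cycle $j$ receives $1-o(1)$ of sales from $m_j+1+4\delta$ to the next starting time. It keeps them through the following stagnation, since better products are negligible and worse ones only lose ground to it. That stagnation lasts at least until $m_{j+1}+1-3\delta$. This proves (ii).

Finally, each cycle has length $T+O(1)$. In its shifted coordinate, $\ell(t)=t+O(\delta)$ on $[t_0,t_-]$, and $0\le\ell\le T+C_1$ on the bounded remainder. So the lag has integral $T^2/2+O(T)$ over the cycle, and average $T/2+O(1)$. For the steady state,

$$
1=\varepsilon\nu e^{\psi_*}\psi_*^{-\nu}\int_0^{\psi_*}y^{\nu-1}e^{-y}dy
$$

gives $\psi_*\sim L$ at fixed $\nu$. Hence $\ell_*=\log[\psi_*/((1-\varepsilon)\nu)]=T+o(1)$. This proves (iv). ∎
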